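# Hidden injectivity in variational source conditions for ℓ¹-regularization with weak\*-to-weak continuous operators

Claude

*Autonomous unpublished manuscript*

**Key words:** sparsity promoting regularization, non-injective operator, variational source condition, complemented null space, Hoffman constant

**MSC:** 65J20, 47A52, 46B20, 90C31

**Abstract.** We consider ℓ¹-regularization with a sequentially weak\*-to-weak continuous linear operator. We ask when the variational source condition for the distance to the norm minimizing solutions holds on ℓ¹ for more than exceptional data. If it holds for a set of exact data which is non-meager in the quotient norm of the range, then the operator maps some coordinate subspace bijectively onto its range. Conversely, such a subspace yields the condition for all data after a bounded reweighting of the penalty.

Without such a subspace, the condition also fails for suitable data whose norm minimizing solutions decay at any prescribed speed. This applies to every non-zero, non-injective convolution on $\ell^1(\mathbb Z^d)$ with square-summable kernel. The main tool is a dimension-free estimate which extracts a well-conditioned basis from a Hoffman inequality for a pointed polyhedral cone.

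## 1 Setting and notation

### 1.1 Setting

Throughout, $Y$ is a real Banach space and $A:\ell^1\to Y$ is a bounded linear operator with

$$\mathcal R(A^*)\subseteq c_0. \tag{1.1}$$

By [4, Lemma 2.1], this is equivalent to sequential weak\*-to-weak continuity of $A$, and also to weak convergence of the columns $Ae^{(k)}$ to zero. For $y\in\mathcal R(A)$ let $L(y)$ be the solution set of $Ax=y$ and let $S(y)$ be the set of solutions with minimal norm. The latter is not empty [4, Proposition 2.2], and we write $\|y\|_A$ for the minimal norm. Given noisy data $y^\delta$, one approximates $S(y)$ by minimizers of

$$T_\alpha^{y^\delta}(x):=\frac1p\,\|Ax-y^\delta\|^p+\alpha\,\|x\|,\qquad p\ge1,\ \alpha>0. \tag{1.2}$$

An index function is a continuous, strictly increasing function on $[0,\infty)$ which vanishes at zero. We say that a variational source condition holds at $y$ if there are $\beta>0$ and a concave index function $\varphi$ with

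$$\beta\operatorname{dist}(x,S(y))\le\|x\|-\|y\|_A+\varphi(\|Ax-y\|)\quad\text{for all }x\in\ell^1. \tag{1.3}$$

For suitable $\alpha$ it gives the convergence rate $\mathcal O(\varphi(\delta))$ at noise level $\delta$.

Flemming [4] introduced (1.3) in order to dispense with injectivity. Our question is how far from injective $A$ can be if (1.3) is to hold for a substantial set of data. The answer involves the following notion, where $\ell^1(B)$ denotes the subspace of sequences supported in $B$.

**Definition 1.1.** A set $B\subseteq\mathbb N$ is a *column basis* of $A$ if $A$ maps $\ell^1(B)$ bijectively onto $\mathcal R(A)$, that is, if $\ell^1=\ell^1(B)\oplus\mathcal N(A)$.

An operator with a column basis is thus an injective operator with redundant columns appended. We show that $A$ must have this form if (1.3) holds on a non-meager subset of $(\mathcal R(A),\|\cdot\|_A)$, and that the converse is true up to a bounded reweighting (Theorem 5.2). If one $\beta$ works for all data, the condition number of a suitable column basis is bounded in terms of $\beta$ alone (Theorem 5.4). If there is no column basis, then no prescribed decay of the solutions guarantees (1.3) (Theorem 6.1).

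For injective $A$, condition (1.3) was derived in [2] from range conditions. Flemming and Gerth [6] proved that under (1.1) it holds at every $y$ and for every $\beta\in(0,1)$. For non-injective $A$, range conditions implying (1.3) are given in [4], where examples also suggest that $\beta$ reflects how well $\mathcal N(A)$ is aligned with the axes. Whether these range conditions always hold is asked in [6, Section 5]. The preprint [5, Section 4.4] states without proof that a variational source condition is always available without injectivity. Our results show that neither the range conditions for non-sparse solutions nor (1.3) are automatic. The general theorem of [5] is not affected; it is its Assumption 4(ii) which fails on $\ell^1$. Uncomplemented null spaces as a source of ill-posedness are studied in [7].

Two results from other areas are close to our arguments. Godefroy and Kalton [8] proved that a quotient map onto a separable Banach space has a bounded linear right inverse if it has a Lipschitz one. This shows that $\mathcal N(A)$ is complemented if all sets $S(y)$ are singletons and one $\beta$ works for all $y$. It does not apply to set-valued $S$, and it does not yield a coordinate subspace as complement. In linear programming, Hoffman's constant [9] is commonly bounded from above through the worst column basis, see [3, 10]. We need an estimate in the opposite direction for the best column basis (Theorem 3.4), which to our knowledge is new.

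### 1.2 ℓ¹, the range of $A$, and weights

Weak\* convergence in $\ell^1$ refers to the predual $c_0$. Bounded sequences have weakly\* convergent subsequences, and the norm is weakly\* lower semi-continuous. Weak\* convergence together with convergence of the norms implies norm convergence (Kadec–Klee property).

We put $X:=(\mathcal R(A),\|\cdot\|_A)$. This Banach space is isometric to $\ell^1/\mathcal N(A)$ and continuously embedded in $Y$. Topological notions for sets of exact data refer to $X$. We have

$$\operatorname{dist}(x,L(y))=\|Ax-y\|_A,$$

and this distance is attained. For a column basis $B$, let $\kappa(B)$ be the smallest non-negative constant with $\|x\|\le\kappa(B)\|Ax\|_A$ on $\ell^1(B)$. It is finite by the open mapping theorem.

A *weight* is a sequence $w$ with $0<\inf w_k\le\sup w_k<\infty$. Regularization with the penalty $\sum w_k|x_k|$ is the same as unweighted regularization with the operator

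$$A_wx:=A\,(x_k/w_k)_{k\in\mathbb N}.$$

This operator satisfies (1.1). It has the same range and the same column bases as $A$, and it induces an equivalent norm on $X$.

For a vector $x$ we write $x=x_+-x_-$ for the decomposition into positive and negative parts. Inequalities between vectors are componentwise. For finite $J$ the space $\mathbb R^J$ carries the 1-norm, and $\mathbb R^F$ with $F\subseteq J$ is regarded as a subspace.

### 1.3 Convex analysis

We use two classical results.

- *Bishop–Phelps theorem* [1]. If $D$ is a non-empty, closed, bounded and convex subset of a real Banach space $U$, then the functionals attaining their supremum on $D$ are dense in $U^*$.
- *Farkas' lemma.* Let $f_0,\dots,f_m$ be linear functionals on a real vector space. If $f_0\le0$ at every point where $f_1,\dots,f_m\le0$, then $f_0$ is a non-negative combination of $f_1,\dots,f_m$.

## 2 Norm minimizing solutions and source conditions

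**Lemma 2.1.** *The sets $S(y)$ are compact. For each $x\in\ell^1$ the function $y\mapsto\operatorname{dist}(x,S(y))$ is lower semi-continuous on $X$. For each open $O\subseteq\ell^1$ the set $\{y:S(y)\subseteq O\}$ is open in $X$.*

*Proof.* Let $y_n\to y$ in $X$ and $x^{(n)}\in S(y_n)$. A subsequence converges weakly\* to some $x$, and $Ax=y$ by (1.1). Since $\|x\|\le\lim\|x^{(n)}\|=\|y\|_A$, we have $x\in S(y)$. By the Kadec–Klee property the subsequence converges in norm. All three assertions follow. □

Let $\Xi:=\{\xi\in\mathcal R(A^*):\|\xi\|\le1\}$. For $\xi\in\Xi$ we define

$$J(\xi):=\{k:|\xi_k|=1\},\qquad K(\xi):=\{x\in\ell^1:\langle\xi,x\rangle=\|x\|\}.$$

The set $J(\xi)$ is finite by (1.1). The convex cone $K(\xi)$ consists of all $x\in\ell^1(J(\xi))$ with $\xi_kx_k\ge0$ for all $k$. The union

$$M:=\bigcup_{\xi\in\Xi}K(\xi)$$

is the set of all $x$ satisfying the source condition $\partial\|\cdot\|(x)\cap\mathcal R(A^*)\ne\emptyset$. By the optimality condition for (1.2), it contains all regularized solutions.

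**Lemma 2.2.** *If $\xi\in\Xi$ and $x\in K(\xi)$, then $S(Ax)=L(Ax)\cap K(\xi)$.*

*Proof.* Each $\tilde x\in L(Ax)$ satisfies $\|x\|=\langle\xi,x\rangle=\langle\xi,\tilde x\rangle\le\|\tilde x\|$, with equality if and only if $\tilde x\in K(\xi)$. □

We call $\tilde\xi\in\Xi$ an *extension* of $\xi\in\Xi$ if both agree on $J(\xi)$. This relation is transitive, and it implies $J(\xi)\subseteq J(\tilde\xi)$ and $K(\xi)\subseteq K(\tilde\xi)$.

**Lemma 2.3.** *Let $\xi\in\Xi$, $y\in X$ and $\varepsilon>0$. There are an extension $\tilde\xi$ of $\xi$ and some $x\in K(\tilde\xi)+\ell^1(J(\xi))$ with $\|Ax-y\|_A<\varepsilon$. In particular, $A(M)$ is dense in $X$.*

*Proof.* Let $U$ be the closure of $\mathcal R(A^*)$ in $c_0$. Its annihilator in $\ell^1$ is $\mathcal N(A)$. Hence $U^*=X$ isometrically, where $Ax$ acts by $\zeta\mapsto\langle\zeta,x\rangle$. By the Bishop–Phelps theorem, some $\tilde y\in X$ with $\|\tilde y-y\|_A<\varepsilon$ attains its supremum over

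$$D:=\{\zeta\in U:\|\zeta\|\le1,\ \zeta_k=\xi_k\text{ for }k\in J(\xi)\}$$

at a point $\zeta$. The set $I:=\{k:|\zeta_k|=1\}$ is finite and contains $J(\xi)$, and $\sup_{k\notin I}|\zeta_k|<1$.

Suppose that $\theta\in U$ vanishes on $J(\xi)$ and that $\zeta_k\theta_k\le0$ on $I$. Then $\zeta+s\theta\in D$ for small $s>0$, so $\tilde y$ is non-positive at $\theta$. Farkas' lemma gives $\tilde y=Ax$ with $x\in\ell^1(I)$ and $\zeta_kx_k\ge0$ for $k\notin J(\xi)$.

It remains to find $\tilde\xi\in\Xi$ which agrees with $\zeta$ on $I$. Restriction to $I$ maps $U$ and its dense subspace $\mathcal R(A^*)$ onto the same subspace of $\mathbb R^I$. On this subspace it therefore has a linear right inverse $E$ with values in $\mathcal R(A^*)$. Take $\zeta^{(n)}\in\mathcal R(A^*)$ converging to $\zeta$. The elements $\zeta^{(n)}+E((\zeta-\zeta^{(n)})|_I)$ agree with $\zeta$ on $I$ and converge to $\zeta$, so they belong to $\Xi$ for large $n$.

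The density assertion is the case $\xi=0$. □

## 3 Well-conditioned bases for polyhedral cones

This section is independent of $A$. Let $J$ be a finite set and let $a_k$, $k\in J$, be vectors in a real normed space. We assume that

$$\|a_k\|\le1\text{ for all }k,\quad\text{and some linear functional is positive at every }a_k. \tag{3.1}$$

Put $Tx:=\sum_kx_ka_k$ for $x\in\mathbb R^J$, and $V_F:=\operatorname{span}\{a_k:k\in F\}$ for $F\subseteq J$. The system $(a_k)$ satisfies a *Hoffman inequality* with constant $\lambda\ge1$ if

$$\text{for all }u,v\ge0\text{ there is }\tilde v\ge0\text{ with }T\tilde v=Tv\text{ and }\|u-\tilde v\|\le\lambda\|Tu-Tv\|. \tag{3.2}$$

Equivalently,

$$\text{for all }x\in\mathbb R^J\text{ there is }h\le x_+\text{ with }Th=Tx\text{ and }\|h\|\le\lambda\|Tx\|. \tag{3.3}$$

To obtain (3.3), take $u=x_+$, $v=x_-$ and $h=u-\tilde v$. To obtain (3.2), take $x=u-v$ and $\tilde v=u-h$.

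For the rest of the section we assume (3.1) and (3.2), and we exclude the trivial case $J=\emptyset$. We will build a basis in layers. Each layer costs a factor $\lambda$ in the condition number, and the main task is to bound the number of layers.

A set $F\subseteq J$ is a *face* if some linear functional vanishes at $a_k$ for $k\in F$ and is positive at the other $a_k$. Both $\emptyset$ and $J$ are faces. For a face $F$, the classes $a_k+V_F$ with $k\notin F$ are non-zero and generate a pointed cone in $V_J/V_F$. An *$F$-ray* is the set of all $k\notin F$ whose classes lie on one fixed extreme ray of this cone. We use the following standard facts about polyhedral cones.

- If $F$ is a face, $v\ge0$ and $Tv\in V_F$, then $v\in\mathbb R^F$.
- If $G$ is a face and a functional $g$ on $V_G$ is non-negative at all $a_k$, $k\in G$, then $\{k\in G:g(a_k)=0\}$ is a face.
- If $R$ is an $F$-ray, then $F\cup R$ is a face.
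- Let $G\supseteq F$ be faces. Each $F$-ray is contained in $G$ or disjoint from $G$. If one representative is chosen from each $F$-ray in $G$, then every $a_k$, $k\in G$, is modulo $V_F$ a non-negative combination of the corresponding vectors.

We call $G$ *simplicial over* $F$ if these vectors are linearly independent modulo $V_F$.

**Lemma 3.1.**

*(i) Let $F$ be a face and $k\in J$. Let $c\ge0$ vanish on $F$ and satisfy $a_k-Tc\in V_F$. Then $a_k=Tc+Tz$ for some $z\in\mathbb R^F$ with $\|c\|+\|z\|\le\lambda$.*

*(ii) Let $f$ be a linear functional which is non-negative at all $a_k$. If $V_E=V_J$ and $f(a_j)\le s$ for $j\in E$, then $f(a_k)\le\lambda s$ for all $k\in J$.*

*Proof.* (i) Write $a_k=Tx$ with $x-c\in\mathbb R^F$ and take $h$ from (3.3). The vector $x_+-h\ge0$ is mapped to $Tx_-\in V_F$, so it lies in $\mathbb R^F$. Thus $z:=h-c\in\mathbb R^F$ and $\|c\|+\|z\|=\|h\|\le\lambda$.

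(ii) Write $a_k=Tx$ with $x\in\mathbb R^E$ and take $h$ from (3.3). Since $h\le0$ outside $E$, we get $f(a_k)=\sum_jh_jf(a_j)\le s\|h\|\le\lambda s$. □

Set $F_0:=\emptyset$. As long as $F_{i-1}\ne J$, let $F_i$ be maximal with respect to inclusion among the faces simplicial over $F_{i-1}$. Adding a single $F_{i-1}$-ray produces such a face, so we obtain a chain

$$\emptyset=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_r=J.$$

Let $B_i$ contain one representative of each $F_{i-1}$-ray in $F_i$, and put $B:=B_1\cup\dots\cup B_r$. Then $(a_b)_{b\in B}$ is a basis of $V_J$.

For $b\in B_i$ let $g_b$ be the functional on $V_{F_i}$ which equals one at $a_b$ and vanishes on $V_{F_{i-1}}$ and at $a_{b'}$ for $b'\in B_i\setminus\{b\}$. For $k\in F_i$ we have $g_b(a_k)\ge0$, and Lemma 3.1(i) yields

$$a_k=\sum_{b\in B_i}g_b(a_k)\,a_b+Tz,\qquad z\in\mathbb R^{F_{i-1}},\qquad\sum_{b\in B_i}g_b(a_k)+\|z\|\le\lambda. \tag{3.4}$$

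Now fix an $F_{r-1}$-ray $R_*$. Let $\pi$ be the functional on $V_{F_{r-1}\cup R_*}$ which vanishes on $V_{F_{r-1}}$ and satisfies $\max_{k\in R_*}\pi(a_k)=1$. It is positive at $a_k$ for $k\in R_*$, and for these $k$ we put $\hat a_k:=a_k/\pi(a_k)$. If $\pi(a_l)=1$, then $a_l-\hat a_k\in V_{F_{r-1}}$. Hence Lemma 3.1(i) gives

$$1/\lambda\le\pi(a_k)\le1\quad\text{for }k\in R_*. \tag{3.5}$$

Maximality of the faces forces $R_*$ to branch at every layer.

**Lemma 3.2.** *Let $1\le i\le r-1$ and let $R\subseteq R_*$ be an $F_i$-ray. Then there are $F_{i-1}$-rays $R',R''\subseteq R$ and indices $k'\in R'$, $k''\in R''$, $b\in B_i$ such that $\hat a_{k''}-\hat a_{k'}\in V_{F_i}$ and*

$$g_b(\hat a_{k''}-\hat a_{k'})\ge1/\lambda.$$

*Proof.* Consider the face $G:=F_i\cup R$. Let $E$ contain one representative of each $F_{i-1}$-ray in $R$. Then $B_i\cup E$ represents all $F_{i-1}$-rays in $G$. The set $E$ is not empty, because $V_G\ne V_{F_i}$. If it had only one element, then $G$ would be simplicial over $F_{i-1}$, contradicting the maximality of $F_i$.

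Take distinct $k,l\in E$. The kernel of $\pi$ in $V_G$ is $V_{F_i}$, so $\hat a_k-\hat a_l\in V_{F_i}$. This difference is not in $V_{F_{i-1}}$, because $k$ and $l$ represent different rays. Thus $g_b(\hat a_k-\hat a_l)\ne0$ for some $b\in B_i$.

Extend $g_b$ to a functional $g$ on $V_G$. By adding a multiple of $\pi$ we arrange that $\min_{j\in E}g(\hat a_j)=0$. Choose $k',k''\in E$ with $g(\hat a_{k'})=0<g(\hat a_{k''})$, and let $R',R''$ be their rays.

The functional $g$ vanishes on $V_{F_{i-1}}$ and is non-negative at $a_j$ for $j\in B_i\cup E$, hence for all $j\in G$. So $H:=\{j\in G:g(a_j)=0\}$ is a face. It contains $F_{i-1}$, $B_i\setminus\{b\}$ and $k'$, and counting dimensions gives $V_H=\ker g$. Since $g(a_b)=1$, we obtain

$$a_b-\frac{a_{k''}}{g(a_{k''})}\in V_H.$$

Lemma 3.1(i) for the face $H$ shows that $1/g(a_{k''})\le\lambda$. Therefore

$$g_b(\hat a_{k''}-\hat a_{k'})=g(\hat a_{k''})\ge g(a_{k''})\ge1/\lambda.\qquad\square$$

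**Lemma 3.3.** *We have $r\le4\lambda^4+1$.*

*Proof.* We construct a bounded random functional whose expected oscillation grows with every layer. Let $\gamma_b$, $b\in B$, be independent and uniformly distributed on $\{0,1\}$.

Start with $f_0:=0$ on $V_{F_0}=\{0\}$. Suppose that $f_{i-1}$ is defined on $V_{F_{i-1}}$ and is non-negative at $a_k$ for $k\in F_{i-1}$. Its linear extensions to $V_{F_i}$ which are non-negative at all $a_k$, $k\in F_i$, form a polyhedron without lines. This polyhedron is not empty, because to any extension we may add a large multiple of a functional defining the face $F_{i-1}$.

Choose a vertex $\bar f_i$ of the polyhedron, depending only on $f_{i-1}$. Because $\bar f_i$ is a vertex, $V_{F_i}$ is spanned by $V_{F_{i-1}}$ together with the $a_k$ for $k$ in

$$E_i:=\{k\in F_i:\bar f_i(a_k)=0\}.$$

Define

$$f_i:=\bar f_i+\sum_{b\in B_i}\gamma_b\,g_b.$$

This functional extends $f_{i-1}$ and is non-negative at $a_k$ for $k\in F_i$. By (3.4), $f_i(a_k)\le\lambda$ for $k\in E_i$.

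Put $f:=f_r$. Lemma 3.1(ii) with $E=\bigcup_iE_i$ gives $0\le f(a_k)\le\lambda^2$ for all $k$. With (3.5) we get

$$0\le f(\hat a_k)\le\lambda^3\quad\text{for }k\in R_*. \tag{3.6}$$

For non-empty $R\subseteq R_*$ set

$$m(R):=\min_{k\in R}f(\hat a_k),\qquad\operatorname{osc}(R):=\max_{k\in R}f(\hat a_k)-m(R).$$

We claim that for $0\le i\le r-1$,

$$\mathbb E\operatorname{osc}(R)\ge\frac{i}{4\lambda}\quad\text{for every $F_i$-ray }R\subseteq R_*. \tag{3.7}$$

This is trivial for $i=0$. For $i\ge1$ take $R',R'',k',k'',b$ from Lemma 3.2; these objects are not random. The maximum over $R$ is at least the mean of the maxima over $R'$ and $R''$, and $m(R)\le\min\{m(R'),m(R'')\}$. Hence

$$\operatorname{osc}(R)\ge\frac{\operatorname{osc}(R')+\operatorname{osc}(R'')}2+\frac{|m(R'')-m(R')|}2. \tag{3.8}$$

For $k\in R'$ the vectors $\hat a_k$ and $\hat a_{k'}$ are proportional modulo $V_{F_{i-1}}$, and $\pi$ equals one at both. So their difference lies in $V_{F_{i-1}}$, and $m(R')-f(\hat a_{k'})$ is determined by $f_{i-1}$. The same holds for $m(R'')-f(\hat a_{k''})$. Since $f(\hat a_{k''}-\hat a_{k'})=f_i(\hat a_{k''}-\hat a_{k'})$, the definition of $f_i$ gives

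$$m(R'')-m(R')=Z+\gamma_b\,g_b(\hat a_{k''}-\hat a_{k'}),$$

where $Z$ is a function of the random variables other than $\gamma_b$. For real $z$ and $s\ge0$ we have $|z|+|z+s|\ge s$. Averaging over $\gamma_b$ first, we therefore get $\mathbb E|m(R'')-m(R')|\ge1/(2\lambda)$. Together with (3.8) this proves (3.7) by induction.

For $R=R_*$, estimates (3.6) and (3.7) give $(r-1)/(4\lambda)\le\lambda^3$. □

**Theorem 3.4.** *If (3.1) and (3.2) hold, then there is $B\subseteq J$ with $V_B=V_J$ and*

$$\|x\|\le\Lambda(\lambda)\,\|Tx\|\quad\text{for all }x\in\mathbb R^B,\qquad\text{where }\Lambda(\lambda):=\lambda^{4\lambda^4+2}.$$

*Proof.* Take $B$ as above. By (3.4) and induction, the coefficient vector of $a_k$, $k\in F_i$, in the basis $(a_b)_{b\in B}$ has norm at most $\lambda^i$. For $x\in\mathbb R^B$ take $h$ from (3.3). Expanding $Th$ in this basis gives $\|x\|\le\lambda^r\|h\|\le\lambda^{r+1}\|Tx\|$, and Lemma 3.3 applies. □

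## 4 Existence of column bases

Fix $\xi^0\in\Xi$ and put $X_0:=A\,\ell^1(J(\xi^0))$. This space is finite-dimensional. Choose $I_0\subseteq J(\xi^0)$ such that $A$ maps $\ell^1(I_0)$ bijectively onto $X_0$. Let $\rho_0\ge0$ be the smallest constant with $\|z\|\le\rho_0\|Az\|_A$ on $\ell^1(I_0)$. Define

$$Q:\ell^1\to X/X_0,\qquad Qx:=Ax+X_0.$$

With each extension $\xi$ of $\xi^0$ we associate the system

$$a_k:=\xi_k\,Qe^{(k)},\qquad k\in J:=J(\xi)\setminus J(\xi^0). \tag{4.1}$$

It satisfies (3.1). Indeed, $\|a_k\|\le1$. If $\xi-\xi^0=A^*\eta$, then $\eta$ vanishes on $X_0$, and the induced functional has the value $1-\xi_k\xi^0_k>0$ at $a_k$.

For $h\in\mathbb R^J$ let $\xi h\in\ell^1(J)$ denote the componentwise product. Then $Th=Q(\xi h)$, and $h\ge0$ is equivalent to $\xi h\in K(\xi)$.

**Proposition 4.1.** *Suppose that the systems (4.1) satisfy (3.2) with one constant $\lambda$ for all extensions $\xi$ of $\xi^0$. Then $A$ has a column basis $B$ with*

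$$\kappa(B)\le C:=\Lambda(\lambda)+\rho_0\,(1+\Lambda(\lambda)).$$

*Proof.* Repeated use of Lemma 2.3 gives $\xi^1,\xi^2,\dots\in\Xi$ such that $\xi^n$ extends $\xi^{n-1}$ and, in $X$,

$$\operatorname{dist}\bigl(Ae^{(k)},A\,\ell^1(J(\xi^n))\bigr)<1/n\quad\text{for }k\le n. \tag{4.2}$$

Apply Theorem 3.4 to the system of $\xi^n$, and let $B^{(n)}$ be the union of the resulting index set with $I_0$. Then $A\,\ell^1(B^{(n)})=A\,\ell^1(J(\xi^n))$.

Split $x\in\ell^1(B^{(n)})$ as $x=x'+z$, where $z$ is the restriction of $x$ to $I_0$. Then $\|x'\|\le\Lambda(\lambda)\|Qx\|\le\Lambda(\lambda)\|Ax\|_A$ and $\|z\|\le\rho_0(\|Ax\|_A+\|x'\|)$. Thus

$$\|x\|\le C\,\|Ax\|_A\quad\text{on }\ell^1(B^{(n)}). \tag{4.3}$$

Pass to a subsequence along which the indicator functions of $B^{(n)}$ converge pointwise to that of a set $B$. Every finite subset of $B$ eventually lies in $B^{(n)}$. Hence (4.3) holds on $\ell^1(B)$. In particular, $A$ is injective on $\ell^1(B)$ and $A\,\ell^1(B)$ is closed in $X$.

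Fix $k$. By (4.2) there are $x^{(n)}\in\ell^1(B^{(n)})$ with $Ax^{(n)}\to Ae^{(k)}$ in $X$. They are bounded by (4.3). A weak\* limit $x$ of a subsequence is supported in $B$, and $Ax=Ae^{(k)}$ by (1.1). So the closed subspace $A\,\ell^1(B)$ contains all columns of $A$ and equals $X$. □

If there is no column basis, the Hoffman constants are therefore unbounded for every $\xi^0$. We next show that this instability occurs at a fixed scale: the constant $\rho$ below does not depend on $\varepsilon$.

**Proposition 4.2.** *Suppose that $A$ has no column basis, and let $\xi^0\in\Xi$. There is $\rho>0$ such that for each $\varepsilon\in(0,1]$ we find an extension $\xi$ of $\xi^0$ and $u,v\in K(\xi)$ with*

$$\|v\|\le\rho,\qquad\|Au-Av\|_A\le\varepsilon$$

*and*

$$\operatorname{dist}\bigl(x+tu,\;S(A(x+tv))\bigr)\ge t\quad\text{for all }x\in K(\xi^0)\text{ and }t>0.$$

*Proof.* Put $\rho:=1+2\rho_0$. By Proposition 4.1 there is an extension $\xi$ whose system violates (3.3) with $\lambda=1/\varepsilon$ at some $\bar x\in\mathbb R^J$. Let $h$ have minimal norm subject to $h\le\bar x_+$ and $Th=T\bar x$. Then $\|Th\|<\varepsilon\|h\|$, and we may scale so that $\|h\|=1$. Since $h_+\le\bar x_+$, minimality implies

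$$\|\tilde h\|\ge1\quad\text{whenever }\tilde h\le h_+\text{ and }T\tilde h=Th. \tag{4.4}$$

Because $\|Q(\xi h)\|<\varepsilon$, there is $z\in\ell^1(I_0)$ with $\|A(\xi h+z)\|_A\le\varepsilon$. Then $\|Az\|_A\le2$, so $\|z\|\le2\rho_0$. Write $z=z'-z''$ with disjointly supported $z',z''\in K(\xi^0)$, and define

$$u:=\xi h_++z',\qquad v:=\xi h_-+z''.$$

These elements lie in $K(\xi)$ and satisfy the two norm estimates.

Now let $x\in K(\xi^0)$, $t>0$ and $x^\dagger\in S(A(x+tv))$. Since $x+tv\in K(\xi)$, Lemma 2.2 gives $x^\dagger\in K(\xi)$. So the restriction of $x^\dagger$ to $J$ has the form $t\,\xi s$ with $s\ge0$. From $Qx^\dagger=Q(x+tv)$ we get $Ts=Th_-$. Thus (4.4) applies to $\tilde h=h_+-s$, and the components in $J$ alone give

$$\|x+tu-x^\dagger\|\ge t\,\|h_+-s\|\ge t.\qquad\square$$

## 5 Variational source conditions for generic data

We treat two weaker forms of (1.3) along with it. The first admits an index function $\psi$ in the error functional, for instance a power. It holds at $y$ if, for some $\beta>0$ and some index function $\varphi$,

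$$\beta\,\psi\bigl(\operatorname{dist}(x,S(y))\bigr)\le\|x\|-\|y\|_A+\varphi(\|Ax-y\|)\quad\text{whenever }\|x\|\le\|y\|_A+1. \tag{5.1}$$

The second compares the distance to the norm minimizing solutions with the distance to all solutions. Given an index function $\omega$, it holds at $y$ if, for some $c\ge1$,

$$\operatorname{dist}(x,S(y))\le c\,\omega\bigl(\operatorname{dist}(x,L(y))\bigr)\quad\text{for all }x\in M\text{ with }\operatorname{dist}(x,L(y))<1/c. \tag{5.2}$$

For injective $A$ these two distances coincide.

**Lemma 5.1.**

*(i) If (1.3) holds at $y$, then $\operatorname{dist}(x,S(y))\le(1+2/\beta)\,\|Ax-y\|_A$ for all $x\in M$.*

*(ii) For each index function $\psi$ there is an index function $\omega$ such that, at every $y$, (5.1) implies (5.2).*

*Proof.* Let $x\in M$ and $d:=\|Ax-y\|_A$. By Lemma 2.2, $\|x\|=\|Ax\|_A\le\|y\|_A+d$. Choose $z\in L(y)$ with $\|z-x\|=d$. Then $\|z\|-\|y\|_A\le2d$. Applying (1.3) to $z$ gives $\operatorname{dist}(z,S(y))\le2d/\beta$, which proves (i).

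For (ii) set $\omega(d):=d+\psi^{-1}(\min\{\sqrt d,\psi(1)\})$. Choose $c$ so large that $d<1/c$ implies $2d\le1$ and $2d/\beta\le\sqrt d\le\psi(1)$. For such $d$, applying (5.1) to $z$ gives $\operatorname{dist}(x,S(y))\le\omega(d)$. □

**Theorem 5.2.** *Under assumption (1.1) the following assertions are equivalent.*

*(i) $A$ has a column basis.*

*(ii) For each $\beta\in(0,1)$ there is a weight $w$ such that $A_w$ satisfies (1.3) with this $\beta$ at every $y\in X$.*

*(iii) For some weight $w$ and some index function $\psi$, the operator $A_w$ satisfies (5.1) on a non-meager subset of $X$.*

*(iv) For some weight $w$ and some index function $\omega$, the operator $A_w$ satisfies (5.2) on a non-meager subset of $X$.*

*The function $\varphi$ in (ii) and (iii), the constant $\beta$ in (iii) and the constant $c$ in (iv) may depend on $y$.*

*Proof.* Let $B$ be a column basis and $\beta\in(0,1)$. Put $\mu:=\frac{1-\beta}{1+\beta}$, and define $w_k:=1$ on $B$ and $w_k:=\max\{1,\kappa(B)/\mu\}$ elsewhere. Given $y\in X$, let $x^\dagger$ be its preimage in $\ell^1(B)$. There is a concave index function $\varphi$ with

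$$\beta\|z-x^\dagger\|\le\|z\|-\|x^\dagger\|+\varphi(\|Az-y\|)\quad\text{for all }z\in\ell^1(B). \tag{5.3}$$

For finite $B$ a linear $\varphi$ will do. For infinite $B$ this is the result of Flemming and Gerth quoted in Section 1.1 [6, Corollaries 10 and 11], applied to the injective restriction of $A$ to $\ell^1(B)$. Adding the identity to their function makes it strictly increasing.

Split $x\in\ell^1$ into its restrictions $x'$ to $B$ and $x''$ to the complement. There is $z''\in\ell^1(B)$ with $Az''=A_wx''$, and the choice of $w$ gives $\|z''\|\le\mu\|x''\|$. For $z:=x'+z''$ we have $Az=A_wx$ and

$$\beta\|x-z\|\le\beta(1+\mu)\|x''\|=(1-\mu)\|x''\|\le\|x\|-\|z\|.$$

Adding (5.3) yields

$$\beta\|x-x^\dagger\|\le\|x\|-\|x^\dagger\|+\varphi(\|A_wx-y\|).$$

In particular, $x^\dagger$ is the only norm minimizing solution of $A_wx=y$, and (ii) follows.

Assertion (ii) implies (iii) by Baire's theorem, and (iii) implies (iv) by Lemma 5.1.

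Finally, suppose that $A$ has no column basis. We disprove (iv). Since no $A_w$ has a column basis either, it suffices to treat $A$ itself. Fix $\omega$, and for $m\in\mathbb N$ let $E_m$ be the set of all $y$ at which (5.2) holds with $c=m$. The union of these sets contains every $y$ at which (5.2) holds. Each $E_m$ is closed by Lemma 2.1, so it remains to show that its interior is empty.

Let $W\subseteq X$ be open and non-empty. By Lemma 2.3 there are $\xi^0\in\Xi$ and $x\in K(\xi^0)$ with $Ax\in W$. Take $\rho$ from Proposition 4.2, and choose $t>0$ such that $W$ contains the closed ball of radius $t\rho$ around $Ax$. Then choose $\varepsilon\in(0,1]$ with

$$t\varepsilon<1/m\qquad\text{and}\qquad m\,\omega(t\varepsilon)<t,$$

and take the corresponding $u$ and $v$. The point $y:=A(x+tv)$ lies in $W$. The element $x+tu\in M$ has distance at most $t\varepsilon$ from $L(y)$ and at least $t$ from $S(y)$. Hence $y\notin E_m$. □

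The failure of (iv) can be observed on regularized solutions.

**Corollary 5.3.** *Let $Y$ be a Hilbert space and $p=2$. Suppose that $A$ satisfies (1.1) and has no column basis, and let $\omega$ be an index function. For each $y$ outside a meager subset of $X$ there are data $y_m\to y$ in $Y$, parameters $\alpha_m\to0$ and minimizers $x^{(m)}$ of $T^{y_m}_{\alpha_m}$ with*

$$\operatorname{dist}(x^{(m)},S(y))\to0\qquad\text{and}\qquad\operatorname{dist}(x^{(m)},S(y))>m\,\omega\bigl(\operatorname{dist}(x^{(m)},L(y))\bigr).$$

*Proof.* Let $y$ lie in none of the sets $E_m$ above. Take $A^*\eta_m\in\Xi$ and $x^{(m)}\in K(A^*\eta_m)$ violating (5.2) with $c=m$. Put

$$\alpha_m:=\frac1{m\,(1+\|\eta_m\|)},\qquad y_m:=Ax^{(m)}+\alpha_m\eta_m.$$

Then $A^*(y_m-Ax^{(m)})\in\alpha_m\,\partial\|\cdot\|(x^{(m)})$, so $x^{(m)}$ is a minimizer. Since $Ax^{(m)}\to y$ in $X$, we have $y_m\to y$ in $Y$. Lemmas 2.1 and 2.2 give $\operatorname{dist}(x^{(m)},S(y))\to0$. □

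The next theorem makes quantitative the connection between $\beta$ and the position of the null space suggested in [4, Example 7.2].

**Theorem 5.4.** *Let (1.1) hold, and suppose that (1.3) holds with one $\beta$ at all $y\in A(M)$. Then $A$ has a column basis $B$ with $\kappa(B)\le\Lambda(1+2/\beta)$.*

*Proof.* Take $\xi^0=0$, so that $X_0=\{0\}$ and $\rho_0=0$. Let $\xi\in\Xi$ and $u,v\ge0$ in $\mathbb R^{J(\xi)}$. By Lemmas 2.1 and 2.2, the set $S(A(\xi v))$ contains a point nearest to $\xi u$, and this point has the form $\xi\tilde v$ with $\tilde v\ge0$ and $T\tilde v=Tv$. Lemma 5.1(i) gives (3.2) with $\lambda=1+2/\beta$. Now apply Proposition 4.1. □

**Remark 5.5.** The map $A:\ell^1\to X$ is open and continuous, so preimages of meager sets are meager. Without a column basis, (1.3) therefore fails at $y=Ax$ for all $x$ outside a meager subset of $\ell^1$.

**Remark 5.6.** The functions $\psi$ and $\omega$ above do not depend on $y$. Our results do not exclude rate functions adapted to an individual $y$, nor versions of (1.3) which are required only on special subsets of $\ell^1$. We also do not claim that the bound $\Lambda$ is sharp.

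## 6 Rapidly decaying solutions

Generic elements of $\ell^1$ decay slowly, so one might hope to rescue (1.3) by a decay assumption. This is not possible.

**Theorem 6.1.** *Suppose that $A$ satisfies (1.1) and has no column basis. Let $(\tau_k)_{k\in\mathbb N}$ be any sequence of positive numbers. Then there is $y\in\mathcal R(A)$ such that*

$$|x^\dagger_k|<\tau_k\quad\text{for all }x^\dagger\in S(y)\text{ and all }k,$$

*but (1.3) fails at $y$ for every $\beta>0$ and every $\varphi$.*

*Proof.* Define

$$O_n:=\{x:|x_k|<\tau_k\text{ for }k\le n\},\qquad O:=\bigcap_{n}O_n,\qquad Z:=\{y\in A(M):S(y)\subseteq O\}.$$

The set $Z$ contains zero. Let $G_n$ be the set of all $y\in X$ such that $S(y)\subseteq O_n$ and

$$\operatorname{dist}(\tilde x,S(y))>n\,\|A\tilde x-y\|_A\quad\text{for some }\tilde x\in M.$$

By Lemma 2.1, $G_n$ is open. We show that $G_n\cap Z$ is dense in $Z$.

Let $Ax\in Z$ with $x\in K(\xi^0)$ and $\xi^0\in\Xi$. Take $\xi,u,v$ from Proposition 4.2 with $\varepsilon=1/(2n)$, and put $y_t:=A(x+tv)\in A(M)$. Choose $m$ with $J(\xi)\subseteq\{1,\dots,m\}$. Since $y_t\to Ax$ as $t\to0$, Lemma 2.1 gives $S(y_t)\subseteq O_m$ for small $t>0$.

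By Lemma 2.2, all elements of $S(y_t)$ are supported in $J(\xi)$. Hence $S(y_t)\subseteq O$ and $y_t\in Z$ for these $t$. The choice $\tilde x=x+tu$ shows that also $y_t\in G_n$.

By Baire's theorem in the closure of $Z$, there is $y\in\bigcap_nG_n$. Then $S(y)\subseteq O$, and Lemma 5.1(i) rules out (1.3). □

## 7 Examples

Operators of finite rank and operators with finite-dimensional null space have column bases by linear algebra. The first two examples describe natural operators without one. The third shows that the weight in Theorem 5.2(ii) cannot be omitted.

**Example 7.1.** Use $\mathbb Z^d$ as index set and let

$$A:\ell^1(\mathbb Z^d)\to\ell^2(\mathbb Z^d),\qquad Ax:=g*x,$$

with a real kernel $g\in\ell^2(\mathbb Z^d)\setminus\{0\}$. The columns are translates of $g$, so (1.1) holds. The operator is non-injective if, for instance, the Fourier transform of $g$ vanishes on a non-empty open set, as for a low-pass filter.

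If $A$ is not injective, then $\mathcal N(A)$ is not complemented. This follows from a classical averaging argument [11, 12], which we recall. Let $P$ be a bounded projection onto $\mathcal N(A)$. Let $\sigma_j$ be the shift by $j$, and let $P_n$ be the mean of $\sigma_{-j}P\sigma_j$ over $j\in\{-n,\dots,n\}^d$. The $P_n$ are uniformly bounded projections onto $\mathcal N(A)$, and

$$\|P_ne^{(k)}-\sigma_kP_ne^{(0)}\|\to0\quad\text{for each }k.$$

Along a subsequence, $P_ne^{(0)}$ converges weakly\* to some $q\in\mathcal N(A)$. Then $P_nx$ converges weakly\* to $q*x$ for each $x$. Thus $q*h=h$ on $\mathcal N(A)$, and in particular $q*q=q$. The continuous Fourier transform of $q$ is therefore identically zero or identically one. The first case means $\mathcal N(A)=\{0\}$, and the second means $g=0$.

Together with [6] we obtain a dichotomy. Either $A$ is injective and (1.3) holds for all data, or (1.3) fails outside a meager set, whatever weight is used. In the second case Corollary 5.3 and Theorem 6.1 apply as well.

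**Example 7.2.** Suppose that $\mathcal N(A)$ is infinite-dimensional and that

$$\nu_k:=\sup\{|h_k|:h\in\mathcal N(A),\ \|h\|\le1\}\to0.$$

Then $A$ has no column basis. Indeed, a column basis $B$ would have infinite complement. For each $k\notin B$ there would be $h\in\mathcal N(A)$ with $h_k=1$ and $\|h\|\le1+\kappa(B)$, contradicting $\nu_k\to0$.

As an instance, compose the synthesis operator for the union of the orthonormal Haar and Walsh systems with any bounded injective operator on $L^2(0,1)$. The columns converge weakly to zero. On level $j$, both systems span the same space of dimension $2^j$, and their mutual inner products have modulus $2^{-j/2}$. Different levels are orthogonal. Hence the null space is infinite-dimensional and $\nu_k\le2^{-j/2}$ on level $j$.

As a second instance, split $\mathbb N$ into blocks of lengths $1,2,3,\dots$, and let $A:\ell^1\to\ell^2$ subtract the mean on each block. Here $\nu_k=1/n$ on the $n$-th block, so (1.3) fails generically. But blockwise averaging is a projection of norm one onto $\mathcal N(A)$. Thus assertion (i) of Theorem 5.2 cannot be replaced by complementedness of the null space.

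**Example 7.3.** The operator of [4, Example 7.3], which models differentiation from incomplete Fourier data, satisfies (1.1) and has the null space

$$\mathcal N(A)=\Bigl\{h=(0,s_1,s_1,s_2,s_2,\dots)\in\ell^1:\sum_{l}\frac{s_l}{l}=0\Bigr\}.$$

The components $h_5,h_7,\dots$ may be prescribed as any summable sequence, and they determine $h$. So $B=\{1,3\}\cup\{2,4,6,\dots\}$ is a column basis, and a suitable weight yields (1.3) for all data.

Without a weight this is false. Let $x^\dagger\in\ell^1$ have positive even components and vanishing odd components. For $h\in\mathcal N(A)$ we have

$$\|x^\dagger+h\|-\|x^\dagger\|\ge\sum_l(s_l+|s_l|),$$

with equality if $s_l\ge-x^\dagger_{2l}$ for all $l$. A non-zero $h$ has some positive $s_l$, so $S(Ax^\dagger)=\{x^\dagger\}$.

For $n\ge2$ choose $s_n=-x^\dagger_{2n}$, $s_1=x^\dagger_{2n}/n$ and $s_l=0$ otherwise. Inserting $x=x^\dagger+h$ into (1.3) gives

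$$2\beta\Bigl(1+\frac1n\Bigr)x^\dagger_{2n}\le\frac2n\,x^\dagger_{2n},$$

that is, $\beta\le1/(n+1)$ for all $n\ge2$. Hence (1.3) fails at $Ax^\dagger$, although the norm minimizing solution is unique and may decay arbitrarily fast.
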